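# The K-Partitioning Problem: Limits of Symmetry Breaking in Node-Cluster Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Node-cluster formulations of the K-partitioning problem give a label to each cluster and add constraints to discard equivalent labellings. Alès and Knippel proved that two such formulations have relaxation values exponentially small in $K$. We show that no other choice of labellings avoids this. We assume nonnegative edge weights and the usual linking constraints. We allow any further linear constraints on the node-cluster variables alone, provided that every $K$-partition keeps at least one labelling.

Every such relaxation contains a point whose edge variables are all at most $1/(2^K-1)$, and this constant is optimal for all $n>K\ge2$. For $K\ge3$, the relaxation value is at most $2^{8-K}$ times the largest edge weight, whatever the number $n$ of nodes. This is optimal up to a factor of 64. The value is zero unless the edges of positive weight contain a clique on $K-1$ nodes.

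*Keywords:* graph partitioning, integer programming, symmetry breaking, linear relaxation, orbitope, graph coloring

## 1 Introduction

Let $G=(V,E)$ be the complete graph on $V=\{1,\dots,n\}$, with a weight $w_{ij}$ on each edge. A *$K$-partition* divides $V$ into exactly $K$ non-empty clusters, and the $K$-partitioning problem asks for one whose internal edges have minimum total weight. Throughout, the weights are nonnegative and $2\le K<n$.

Chopra and Rao [4] formulate graph partitioning with edge variables and with variables that assign a label to each node. Permuting the labels does not change a solution, and the linear relaxation has value zero. Much work has gone into removing this symmetry. Méndez-Díaz and Zabala [10] use symmetry-breaking inequalities for graph coloring. Kaibel and Pfetsch [9] describe the *partitioning orbitope*, the convex hull of the lexicographically maximal labellings, and Faenza and Kaibel [5] give a compact extended formulation of it. Kaibel et al. [8] use it to fix variables in a branch-and-cut algorithm. Other labellings than the lexicographic ones can be kept, and Verschae et al. [11] study such alternatives for general symmetry groups.

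The closest work to ours is that of Alès and Knippel [1]. They consider two node-cluster formulations, $(F_{nc1})$ and $(F_{nc2})$, and observe average relaxation gaps of at least 97% on their random instances with nonnegative weights and $K\ge3$. They explain this with explicit fractional points. For $K\ge3$, their Bound 5.2 states that the relaxation value of $(F_{nc1})$ is at most

$$\min_{1\le i<j\le K-1}\frac{w_{ij}}{2^{K-j}}.$$

Their Bound 5.1 is an analogous statement for $(F_{nc2})$, and their Bound 5.3 treats $K=2$.

These points are built for two particular ways of breaking the symmetry. One could hope to do better by labelling the clusters by size, or in a way tailored to $w$, and by adding every valid inequality on the labels. We prove that any such relaxation satisfies the following statements, where $w_{\max}$ is the largest weight.

- It contains a point with $x_{ij}\le1/(2^K-1)$ for all $ij$. Formulation $(F_{nc1})$ shows that this constant is exact.
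- For $K\ge3$, its value is at most $2^{6-K}w_{\max}$ with $K$ labels, and at most $2^{8-K}w_{\max}$ with any number of labels. For unit weights, $(F_{nc1})$ gives $2^{2-K}$, whereas the integer optimum is at least $n(n-K)/(2K)$.
- For $K\ge3$, its value is zero if the edges of positive weight contain no clique on $K-1$ nodes.

We know of no earlier bound on this relaxation that holds for all choices of labellings. Averaging over the label permutations does not give one, because the added constraints need only preserve integer points and may cut off the average. We work in the dual instead, using the local-ratio method of Bar-Yehuda and Even [2] and a basic-solution argument in the style of Beck and Fiala [3].

Section 2 defines the relaxations. Section 3 describes the structure of their dual solutions. The bounds, and the examples which show their sharpness, are given in Section 4.

## 2 Formulations

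### 2.1 Node-cluster relaxation

There are $L\ge K$ labels. Variable $z_i^k$ indicates that node $i$ has label $k$, and $x_{ij}$ indicates that $i$ and $j$ share a cluster. As in [1, (13)–(16)], we minimize $\sum_{ij\in E}w_{ij}x_{ij}$ over $x$ and $z$ with components in $[0,1]$, subject to

$$x_{ij}+|z_i^k-z_j^k|\le1\qquad\forall ij\in E,\ \forall k,\tag{1}$$

$$z_i^k+z_j^k-x_{ij}\le1\qquad\forall ij\in E,\ \forall k,\tag{2}$$

$$\sum_{k=1}^L z_i^k=1\qquad\forall i\in V.\tag{3}$$

A *labelling* of a $K$-partition gives distinct labels to its clusters. We identify it with the corresponding binary vector $z$.

### 2.2 Symmetry-breaking rules

A *rule* is a polyhedron $Z\subseteq\mathbb R^{n\times L}$ which contains at least one labelling of every $K$-partition. Let $R(Z)$ be the relaxation above with the additional constraint $z\in Z$, and let $\lambda(Z,w)$ be its optimal value.

A rule may depend on $w$ and have any number of facets. It may be an orbitope, or the convex hull of any selection of one labelling per partition. The two formulations of [1] correspond to the following rules, which both impose $z_i^k=0$ for $k>i$:

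- the rule $Z_1$ of $(F_{nc1})$ has $L=K$ and also requires $\sum_i z_i^k\ge1$ for all $k$;
- the rule $Z_2$ of $(F_{nc2})$ has $L=n$ and also requires $\sum_i z_i^i=K$ and $z_j^i\le z_i^i$ for $i<j$.

**Remark 2.1** It matters that a rule constrains only $z$. For the labellings in $Z_2$, the inequalities $z_j^i\le x_{ij}$ $(i<j)$ are valid, and adding them gives $\sum x_{ij}\ge n-K$. They are the counterpart of Constraints (10) in the extended edge-representative formulation of [1].

## 3 Polyhedral results

### 3.1 Notations

A *weighting* $y$ gives a number $y_{ij}^k\ge0$ to each edge $ij$ and label $k$. It is *admissible* if $\sum_k y_{ij}^k\le w_{ij}$ for all $ij$. For $C\subseteq V$, we write $y^k(C)$ and $w(C)$ for sums over the edges inside $C$. Set

$$d_k(i)=\sum_{j\ne i}y^k_{ij},\qquad W_k=y^k(V),\qquad T(y)=\sum_kW_k,$$

$$f_k(C)=\sum_{i\in C}d_k(i)-W_k=y^k(C)-y^k(V\setminus C).$$

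The function $f_k$ is nondecreasing, $f_k(\emptyset)=-W_k$, and

$$f_k(C)\le y^k(C)\le W_k.\tag{4}$$

In particular, $f_k$ is nonpositive on single nodes. Since the degrees $d_k(i)$ sum to $2W_k$,

$$f_k(C)+f_k(C')\le0\qquad\text{if }C\cap C'=\emptyset.\tag{5}$$

The *score* of a vector $z$ is

$$s(y,z)=\sum_{ij\in E}\sum_k y_{ij}^k\,(z_i^k+z_j^k-1).$$

Suppose that $z$ is a labelling. Let $k(i)$ be the label of $i$, and let $C_k$ be the possibly empty set of nodes with label $k$. Then

$$s(y,z)=\sum_kf_k(C_k)=\sum_{i\in V}d_{k(i)}(i)-T(y).\tag{6}$$

The *value* of $y$ is

$$\operatorname{val}(y)=\min_{\pi}\ \max_{z\text{ labelling of }\pi}s(y,z),$$

where $\pi$ ranges over the $K$-partitions.

**Lemma 3.1** *For every rule $Z$, some admissible weighting $y$ satisfies $\operatorname{val}(y)\ge\lambda(Z,w)$.*

**Proof.** Choose in $Z$ one labelling of each $K$-partition, and let $P\subseteq Z$ be their convex hull. For $z\in P$, set

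$$x_{ij}(z)=\max\Big\{0,\ \max_k\,(z_i^k+z_j^k-1)\Big\}.\tag{7}$$

We claim that $(x(z),z)\in R(Z)$. Only (1) needs checking, and it is immediate when $x_{ij}(z)=0$. Otherwise it follows from

$$(z_i^k+z_j^k-1)+z_i^h-z_j^h\le1,$$

which holds for $h=k$ because $z_i^k\le1$, and for $h\ne k$ because $z_i^k+z_i^h\le1$.

The cost of $x(z)$ is the maximum of $s(y,z)$ over admissible $y$. By the minimax theorem,

$$\lambda(Z,w)\le\min_{z\in P}\max_y s(y,z)=\max_y\min_{z\in P}s(y,z)\le\max_y\operatorname{val}(y).\qquad\square$$

We will simplify $y$ by subtracting weightings whose score is always small. Suppose that $s(g,z)\le\gamma$ for every labelling $z$ of every $K$-partition, and that $\varepsilon\ge0$ satisfies $\varepsilon g\le y$. Since the score is linear in the weighting,

$$\operatorname{val}(y-\varepsilon g)\ge\operatorname{val}(y)-\varepsilon\gamma.\tag{8}$$

### 3.2 Ordered weightings

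A weighting is *ordered* if there are a total order $\prec$ on $V$ and a label $c(j)$ for each node $j$ such that

$$i\prec j\ \text{ and }\ y^k_{ij}>0\quad\Longrightarrow\quad k=c(j).$$

The next lemma extracts a node order from an arbitrary rule. Its proof is an elementary closed-walk version of the results of Grossman and Häggkvist [6] and Yeo [12] on edge-colored graphs without alternating cycles.

**Lemma 3.2** *For every weighting $y$, there is an ordered weighting $y'\le y$ with $\operatorname{val}(y')\ge\operatorname{val}(y)$.*

**Proof.** Among the weightings $y'\le y$ of value at least $\operatorname{val}(y)$, take one of smallest support. Say that $i\in U$ *sees label $k$ in $U$* if $y'^k_{ij}>0$ for some $j\in U$.

Suppose that all nodes of a non-empty set $U$ see at least two labels in $U$. We can then walk forever in $U$ along labelled edges of positive weight, changing the label at every step. Some step, consisting of a directed edge and a label, is repeated. This gives a closed walk in which cyclically consecutive steps have different labels.

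Let $g_{ij}^k$ count the steps of this closed walk along $ij$ with label $k$. Each visit to a node adds at most 1 to its degree in any one label. The total number of visits is the length of the walk, which is $T(g)$. By (6), $s(g,z)\le0$ for every labelling $z$. By (8), subtracting the largest possible multiple of $g$ from $y'$ does not decrease the value. It reduces the support, which is a contradiction.

Hence every non-empty $U$ has a node which sees at most one label in $U$. Starting from $V$, remove such nodes one at a time, from the largest for $\prec$ to the smallest. Let $c(j)$ be the label that $j$ sees when it is removed, or any label if it sees none. $\square$

Call a pair $\{i,j\}$ *positive* if $f_k(\{i,j\})>0$ for some $k$.

**Lemma 3.3** *Let $y$ be ordered, and let $u_1\prec\dots\prec u_N$ be nodes all of whose pairs are positive. Then:*

*(i) for $h<p$, the only label $k$ with $f_k(\{u_h,u_p\})>0$ is $c(u_p)$;*

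*(ii) the labels $c(u_2),\dots,c(u_N)$ are distinct, except that $c(u_2)$ may equal $c(u_3)$.*

**Proof.** By (4), $f_k(\{u_h,u_p\})>0$ implies $y^k_{u_hu_p}>0$, which gives (i).

Let $2\le h<p$ with $p\ge4$, and choose $h'\in\{2,3\}\setminus\{h\}$. The pairs $\{u_1,u_h\}$ and $\{u_{h'},u_p\}$ are disjoint. By (5), they cannot be positive for the same label, so $c(u_h)\ne c(u_p)$. $\square$

### 3.3 Chains

Set $Q_0=1$ and $Q_p=2^{p-1}$ for $p\ge1$, so that $Q_p=Q_0+\dots+Q_{p-1}$. Take distinct nodes $t_0,\dots,t_m$ and distinct labels $k_1,\dots,k_m$, with $m\ge1$. The associated *chain* is the weighting $g$ whose nonzero components are

$$g^{k_p}_{t_ht_p}=Q_h\qquad(0\le h<p\le m).$$

**Lemma 3.4** *A chain satisfies $T(g)=2^m-1$, and $s(g,z)\le1$ for every labelling $z$.*

**Proof.** Label $k_p$ has total weight $Q_p$, so $T(g)=Q_1+\dots+Q_m=2^m-1$. The degree of $t_h$ in any label is $0$ or $Q_h$. By (6), the score is at most $Q_0+\dots+Q_m-T(g)=1$. $\square$

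### 3.4 The largest value of a weighting

**Theorem 3.5** *Every weighting on $n\ge K$ nodes satisfies $\operatorname{val}(y)\le T(y)/(2^K-1)$.*

**Proof.** Take a counterexample with the fewest nodes and, subject to this, the smallest support. By Lemma 3.2, we may assume that it is ordered. If $n=K$, all clusters are single nodes and $\operatorname{val}(y)\le0$. Hence $n\ge K+1$.

*All pairs are positive.* Suppose that $\{u,v\}$ is not. Then $y^k_{uv}\le y^k(V\setminus\{u,v\})$ for every $k$. For each label, remove all the weight of $uv$, and remove the same total weight from edges inside $V\setminus\{u,v\}$. Whenever an amount is removed from such an edge $ij$, add that amount to both $ui$ and $vj$. This preserves all degrees, and therefore $T(y)$ and all scores.

Now contract $u$ and $v$, summing the weights of parallel edges. The $K$-partitions of the contracted graph are those of $V$ which keep $u$ and $v$ together, so the value does not decrease. We obtain a counterexample with fewer nodes, which is a contradiction.

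*There is a weighting to subtract.* Write $V=\{u_1\prec\dots\prec u_n\}$. By Lemma 3.3 and (4), each edge $u_hu_p$ with $h<p$ has positive weight in label $c(u_p)$. We construct a weighting $g$, supported within the support of $y$, such that $T(g)\ge2^K-1$ and $s(g,z)\le1$ for every labelling of a $K$-partition.

- If $c(u_2)\ne c(u_3)$, take the chain on $u_1,\dots,u_n$ with labels $c(u_2),\dots,c(u_n)$.
- If $c(u_2)=c(u_3)$ and $n\ge K+2$, take the chain on $u_2,\dots,u_n$ with labels $c(u_3),\dots,c(u_n)$.
- If $c(u_2)=c(u_3)$ and $n=K+1$, set $D_1=D_2=D_3=2$ and $D_p=\sum_{h<p}D_h$ for $p\ge4$. Give weight 1 in label $c(u_3)$ to each edge of the triangle $u_1u_2u_3$. For $p\ge4$ and $h<p$, give weight $D_h$ in label $c(u_p)$ to $u_hu_p$.

Lemma 3.4 covers the first two cases. In the third,

$$T(g)=3+\sum_{p\ge4}D_p=3(2^{K-1}-1)\ge2^K-1,$$

and the degree of $u_h$ in any label is at most $D_h$. Only $K-1$ labels have weight in $g$, so in any labelling of a $K$-partition some node has degree zero in its own label. As every $D_h$ is at least 2, (6) gives

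$$s(g,z)\le\sum_hD_h-2-T(g)=1.$$

Let $\varepsilon$ be the largest number with $\varepsilon g\le y$. By (8),

$$\operatorname{val}(y-\varepsilon g)\ge\operatorname{val}(y)-\varepsilon>\frac{T(y)-\varepsilon T(g)}{2^K-1}.$$

Thus $y-\varepsilon g$ is a counterexample with a smaller support, which is a contradiction. $\square$

### 3.5 Partitions with few large clusters

The total weight $T(y)$ may grow with $n$. To obtain bounds independent of $n$, we place almost all nodes in two clusters.

**Lemma 3.6** *Let $y$ be a weighting and $H$ a set of $q$ labels. There is a partition of $V$ into $\min\{n,q+2\}$ non-empty parts, all but at most two of which are single nodes, such that $f_k(C)\le0$ for every part $C$ and every $k\in H$.*

**Proof.** The polytope

$$\Big\{t\in[0,1]^V:\ \sum_i d_k(i)\,t_i=W_k\quad\forall k\in H\Big\}$$

contains $(\frac12,\dots,\frac12)$. Any vertex $t$ of it has at most $q$ fractional components. Let $A=\{i:t_i=1\}$ and $B=\{i:t_i=0\}$. Both $t$ and $\mathbf 1-t$ satisfy the equations, so $f_k(A)\le0$ and $f_k(B)\le0$ for $k\in H$.

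Take as parts the fractional nodes, one per part, and those of $A$ and $B$ which are non-empty. Split single nodes off $A$ or $B$ until the required number of parts is reached. The inequalities are preserved because $f_k$ is nondecreasing. $\square$

The next lemma shows that only the labels of largest weight need to be controlled.

**Lemma 3.7** *Let $H$ be a set of $q\ge K$ labels and let $\theta\ge0$. Suppose that $W_k\ge\theta$ for $k\in H$ and $W_k\le\theta$ for $k\notin H$. Then every $K$-partition $\pi$ satisfies*

$$\operatorname{val}(y)\le\sum_{C\in\pi}\max\Big\{0,\max_{k\in H}f_k(C)\Big\}-(q-K)\theta.$$

**Proof.** Consider a labelling of $\pi$ which uses $a$ labels outside $H$. By (4), they contribute at most $a\theta$ to the first sum in (6). Exactly $q-K+a$ labels of $H$ are unused, and each contributes at most $-\theta$. The other unused labels contribute at most zero. The labels of $H$ in use are accounted for by the sum in the statement. $\square$

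## 4 Quality of the linear relaxations

### 4.1 A lower bound for $(F_{nc1})$

**Lemma 4.1** *Every point of $R(Z_1)$ satisfies*

$$\sum_{1\le i<j\le K}2^{K-j}x_{ij}+\sum_{i=1}^Kx_{i,K+1}\ge1.\tag{9}$$

**Proof.** For $j\le K$, let $\sigma_j=\sum_{i\le j}(1-z_i^i)$, so that $\sigma_1=0$. For $i<j\le K+1$, Constraint (2) gives $z_j^i\le1-z_i^i+x_{ij}$. Since $1-z_j^j=\sum_{i<j}z_j^i$ for $j\le K$, we obtain

$$\sigma_j\le2\sigma_{j-1}+\sum_{i<j}x_{ij}.$$

For node $K+1$, Equation (3) gives $1\le\sigma_K+\sum_{i\le K}x_{i,K+1}$. Expanding the recurrence yields (9). $\square$

The largest coefficient in (9) is $2^{K-2}$, and the coefficients sum to $2^K-1$.

### 4.2 An exact bound in terms of the total weight

**Theorem 4.2** *For every rule $Z$, the relaxation $R(Z)$ contains a point with $x_{ij}\le1/(2^K-1)$ for all $ij\in E$. In particular,*

$$\lambda(Z,w)\le\frac{w(V)}{2^K-1}.$$

*For all $n>K\ge2$ and $L\ge K$, equality holds for some rule and some nonzero weights.*

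**Proof.** Let $P$ be as in the proof of Lemma 3.1. By the minimax theorem and Theorem 3.5,

$$\min_{z\in P}\max_{ij,k}\,(z_i^k+z_j^k-1)=\max_{T(y)=1}\min_{z\in P}s(y,z)\le\max_{T(y)=1}\operatorname{val}(y)\le\frac1{2^K-1}.$$

Take a minimizer $z$ and define $x$ by (7).

For equality, take $Z_1$, with the variables of any additional labels fixed to zero. Let $w$ be the coefficient vector of (9). Then $w(V)=2^K-1$ and $\lambda(Z_1,w)\ge1$. $\square$

### 4.3 A bound independent of the number of nodes

**Theorem 4.3** *Let $K\ge3$. For every rule $Z$ and all weights $w\ge0$, there is a set $S$ of $K$ nodes such that:*

*(i) $\lambda(Z,w)\le w_{ab}+w_{ac}+w_{bc}$ for all distinct $a,b,c\in S$;*

*(ii) $\lambda(Z,w)\le w_{ab}+w_{cd}$ for all distinct $a,b,c,d\in S$.*

*Consequently, $\lambda(Z,w)=0$ if the edges of positive weight contain no clique on $K-1$ nodes.*

**Proof.** Take $y$ from Lemma 3.1. Let $H$ consist of $K$ labels of largest weight, and let $\theta=\min_{k\in H}W_k$. By (4) and admissibility, $f_k(C)\le w(C)$ for all $k$ and $C$.

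Suppose that $n\ge K+2$. Lemma 3.6 gives $K+2$ parts, and we let $S$ consist of $K$ of its single nodes. Merging three nodes of $S$, or two disjoint pairs of $S$, produces a $K$-partition. Lemma 3.7 then gives (i) and (ii). If $n=K+1$, merging any one pair suffices, so $\lambda(Z,w)\le w_{ab}$ for every edge $ab$ and any $S$ works.

If $\lambda(Z,w)>0$, the edges of weight zero inside $S$ contain neither a triangle nor two disjoint edges. Some node of $S$ therefore meets all of them, and the other $K-1$ nodes form the required clique. $\square$

**Remark 4.4** The size $K-1$ cannot be replaced by $K+1$. Join a clique on $\{1,\dots,K-2\}$ completely to a 5-cycle which contains the edge $\{K-1,K\}$. Give weight 1 to the edges of this graph and 0 to all others. Its largest clique has $K$ nodes.

A point of $R(Z_1)$ of cost zero would have $z_j^j=1$ for $j\le K$, by the recurrence in Lemma 4.1. The cycle could then use only labels $K-1$ and $K$. Constraints (2) and (3) would force $z_i^K$ to alternate between 0 and 1 around this odd cycle. Hence $\lambda(Z_1,w)>0$.

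### 4.4 An exponential bound for every rule

We now show that every rule obeys a bound of the same form as Bound 5.2 of [1], after a renumbering of the nodes.

**Theorem 4.5** *Let $r=2$ if $L=K$, and $r=3$ if $L>K$. Suppose that $K\ge2r+1$. For every rule $Z$ and all weights $w\ge0$, there are distinct nodes $v_1,\dots,v_{K-2r+1}$ such that*

$$\lambda(Z,w)\le4^r\min_{1\le i<j\le K-2r+1}\frac{w_{v_iv_j}}{2^{K-j}}.$$

**Proof.** By Lemmas 3.1 and 3.2, there is an ordered admissible weighting $y$ with $\operatorname{val}(y)\ge\lambda(Z,w)$. Let $H$ consist of $q=K+r-2$ labels of largest weight. Set $\theta=0$ if $r=2$, and $\theta=\min_{k\in H}W_k$ if $r=3$. Let $\eta=\theta/3$. In both cases,

$$r\eta=\theta=(q-K)\theta.\tag{10}$$

Lemma 3.6 gives a partition $\mathcal P$ with $K+\rho$ parts, where $1\le\rho\le r$. At least $q$ of its parts are single nodes. Let $S_1$ be a set of $q$ such nodes.

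We perform $\rho$ rounds. In round $t$ we may decrease $y$. We then choose a pair $e_t\subseteq S_t$ which is *cheap*, meaning that $f_k(e_t)\le\eta$ for all $k\in H$, and set $S_{t+1}=S_t\setminus e_t$. In every round,

$$|S_t|\ge q-2(r-1)=K-r\ge r+1.$$

Only labels of $H$ are modified, $y$ stays ordered, and we maintain two properties:

(a) $W_k\ge\theta$ for all $k\in H$;

(b) for every $k$ and every $C\subseteq V$, the quantity $\max\{0,f_k(C)\}$ never increases.

*Description of a round.* If $S_t$ contains a cheap pair, choose it and set $\varepsilon_t=0$. Otherwise, write $S_t=\{u_1\prec\dots\prec u_N\}$ and $k_p=c(u_p)$. All pairs of $S_t$ are positive. By Lemma 3.3, the labels $k_3,\dots,k_N$ are distinct and belong to $H$, and

$$f_{k_p}(\{u_h,u_p\})>\eta\qquad(h<p).$$

Let $g$ be the chain on $u_r,\dots,u_N$ with labels $k_{r+1},\dots,k_N$, and set

$$\varepsilon_t=\min_{r\le h<p\le N}\frac{f_{k_p}(\{u_h,u_p\})-\eta}{Q_{h-r}}.$$

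By (4), $\varepsilon_tg\le y$. Replace $y$ by $y-\varepsilon_tg$.

All edges of $g$ with label $k_p$ contain $u_p$. Thus $f_{k_p}(\{u_h,u_p\})$ decreases by exactly $\varepsilon_tQ_{h-r}$ if $r\le h<p$, and is unchanged if $h<r<p$. After the subtraction,

$$f_{k_p}(\{u_h,u_p\})\ge\eta\qquad(p>r,\ 1\le h<p),\tag{11}$$

with equality for at least one pair. No other label has weight on that pair, so it is cheap. We choose it as $e_t$.

*The two properties are preserved.* Fix $p>r$. By (4), (10) and (11), $W_{k_p}\ge(p-1)\eta\ge\theta$, which gives (a). For (b), there are three cases.

- If $u_p\in C$, no weight of label $k_p$ is removed inside $V\setminus C$, so $f_{k_p}(C)$ does not increase.
- If $u_p\notin C$ and $C$ contains $u_r,\dots,u_{p-1}$, all the weight removed from this label joins $C$ to its complement, so $f_{k_p}(C)$ is unchanged.
- Otherwise, $C$ is disjoint from one of the pairs $\{u_h,u_p\}$ in (11). By (5), $f_{k_p}(C)\le0$ after the subtraction.

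*The final partition.* Merge the pairs $e_1,\dots,e_\rho$ in $\mathcal P$ to obtain a $K$-partition. By (b), these pairs are still cheap, and the other clusters still have $f_k\le0$ for $k\in H$. By (a), Lemma 3.7 applies. The final weighting therefore has value at most $\rho\eta-(q-K)\theta\le0$. Inequality (8) and Lemma 3.4 give

$$\lambda(Z,w)\le\varepsilon:=\varepsilon_1+\dots+\varepsilon_\rho.$$

*Comparison with the weights.* If $\varepsilon=0$, any choice of nodes works. Otherwise, let $u_1\prec\dots\prec u_N$ be the list of the last round with $\varepsilon_t>0$, and fix $r\le h<p\le N$. The earlier lists contain this one, so $u_h$ has position at least $h$ in each of them.

Since the numbers $Q_i$ are nondecreasing, the edge $u_hu_p$ has lost a total weight of at least $\varepsilon Q_{h-r}\ge\varepsilon2^{h-r-1}$. Its initial weight was at most $w_{u_hu_p}$. Hence

$$\lambda(Z,w)\le2^{r+1-h}\,w_{u_hu_p}.$$

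Set $v_j=u_{N+1-j}$ for $j\le K-2r+1$. As $N\ge K-r$, the position of $v_j$ is at least $K-r+1-j\ge r$. For $i<j$, the last inequality gives $\lambda(Z,w)\le2^{2r+j-K}w_{v_iv_j}$. $\square$

**Corollary 4.6** *Let $K\ge3$. Every rule satisfies $\lambda(Z,w)\le2^{8-K}w_{\max}$, and every rule with $K$ labels satisfies $\lambda(Z,w)\le2^{6-K}w_{\max}$. For unit weights, $\lambda(Z_1,w)\ge2^{2-K}$.*

**Proof.** If $K\ge2r+1$, take $j=2$ in Theorem 4.5. For smaller $K$, the bound $3w_{\max}$ from Theorem 4.3 is stronger. The last statement follows from (9). $\square$

When the weights are not too spread out, $(F_{nc1})$ is close to the best rule on each individual instance.

**Corollary 4.7** *Let $L=K\ge5$, and suppose that every weight is at least $2^{4-K}w_{\max}$. For every rule $Z$, the nodes can be numbered so that $\lambda(Z_1,w)\ge\lambda(Z,w)/16$.*

**Proof.** Start the numbering with the nodes $v_1,\dots,v_{K-3}$ of Theorem 4.5. By Lemma 4.1, $\lambda(Z_1,w)$ is at least the smallest ratio of $w_{ij}$ to the coefficient of $x_{ij}$, over the edges in (9). For $i<j\le K-3$, this ratio is at least $\lambda(Z,w)/16$. The other coefficients are at most 4, so their ratios are at least $2^{2-K}w_{\max}\ge\lambda(Z,w)/16$. $\square$

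**Remark 4.8** Let $K\ge8$. Corollary 4.6 with unit weights gives a point of $R(Z)$ with $\sum x_{ij}\le2^{8-K}\le1$. Its vector $x$ is a convex combination of zero and unit vectors, so it lies in the clique partitioning polytope [7]. The bound $2^{8-K}w_{\max}$ thus survives the addition of all inequalities valid for that polytope, including the triangle and 2-partition inequalities.

### 4.5 Two clusters

For $K=2$ and unit weights, Bound 5.3 of [1] states that $\lambda(Z_1,w)=(n-1)/2$. No rule with two labels does better.

**Theorem 4.9** *If $L=K=2$, every rule satisfies $\lambda(Z,w)\le\frac12\max_i\sum_{j\ne i}w_{ij}$.*

**Proof.** Take $y$ from Lemma 3.1, and set $a_i=d_1(i)-d_2(i)$ and $M=\max_i|a_i|$. By (6), the two labellings of $\{C,V\setminus C\}$ have scores

$$\pm\frac12\Big(\sum_{i\in C}a_i-\sum_{i\notin C}a_i\Big).$$

Since $n\ge3$, two nodes satisfy $a_ia_j\ge0$. Place them on opposite sides, so that both sides are non-empty and their sums differ by at most $M$. Each remaining node can then be placed so that the difference stays in $[-M,M]$. Hence $\operatorname{val}(y)\le M/2$, and admissibility gives $M\le\max_i\sum_{j\ne i}w_{ij}$. $\square$

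### 4.6 At most K clusters and graph coloring

A polyhedron which keeps a labelling of every partition into at most $K$ clusters is also a rule. All our upper bounds therefore hold for this variant.

Graph coloring is a special case. Let $\Gamma$ be a graph on $V$ with clique number $\omega$, and consider the assignment relaxation with $K$ colors:

$$z\ge0,\qquad\sum_{k=1}^Kz_i^k=1\quad\forall i\in V,\qquad z_i^k+z_j^k\le1\quad\forall ij\in E(\Gamma),\ \forall k.$$

**Corollary 4.10** *If $\omega+2\le K<n$, this system has a solution in every rule $Z$.*

**Proof.** Apply Theorem 4.3 with weight 1 on the edges of $\Gamma$ and weight 0 elsewhere. $\square$

Thus adding a rule to this relaxation never certifies a lower bound on the chromatic number greater than $\omega+2$. Here, as before, the rule must keep every $K$-partition, whether or not it is a proper coloring.

## 5 Conclusion

The exponentially small relaxation values found by Alès and Knippel are not caused by their choice of labellings. For nonnegative weights, the best ratio of relaxation value to total weight over all rules is exactly $1/(2^K-1)$. For unit weights and $K\ge3$, the best value is $\Theta(2^{-K})$, uniformly in $n$. The variable fixing in $(F_{nc1})$ attains the first bound exactly and the second up to a constant. A substantially stronger root bound requires further inequalities involving the edge variables, as in the edge-representative formulations. These results do not concern the effect of symmetry breaking on the size of the search tree.

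Two gaps remain. We do not know whether some rule exceeds $2^{2-K}$ for unit weights and $K\ge3$. We also do not know whether the clique size in Theorem 4.3 can be raised from $K-1$ to $K$.
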